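# Distribution Learning of a Multidimensional Random Field with a Wandering Location-Unaware Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Pai and Kumar showed that a location-unaware sensor moving forward along a path can learn the distribution of a random field, and they left two-dimensional fields open. We study a sensor with no preferred direction. It follows a zero-mean random walk with an unknown sub-Gaussian step law and records on the order of $n$ samples in each of $N$ independent trials. The field is bounded, Lipschitz and independent of the walk, and its marginal densities are bounded and constant in time.

*Can ordered readings alone reveal the distribution at every point of a two-dimensional region?* They can in a square with three reflecting sides and one exit side, if the sensor starts at a corner and its step covariance is isotropic. The uniform error is $O(1/\log\min(n,N))$. In any bounded domain of any dimension, if the exit point is also recorded, the minimax error on a fixed compact subset with nonempty interior is $\Theta(1/\log N+1/\sqrt n)$. In both settings no estimator beats order $1/\log N$, even with a known step law and $\log N$ sensors per trial. The rate for the square is therefore optimal when $N$ is at most polynomial in $n$.

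## 1 Introduction

Environmental monitoring calls for the distribution of a random field $X(s,t)$ at each location $s$. Pai and Kumar [2019] showed that a sensor can learn it along a path without knowing where its samples are taken. Their method rests on forward motion: sample $j$ out of $M$ lies near the fraction $j/M$ of the path. They proposed two-dimensional fields and multiple sensors as the next problem.

A sensor that wanders over a region has no such map from indices to locations. After a constant fraction of a trial, its location is spread over a constant fraction of the region, however fast it samples. The field is drawn afresh in every trial and may have no usable landmarks. *Can its distribution still be learned at each location, and how many trials does this take?*

The main results are listed below. They hold under the assumptions on the field and the walk in Section 2. Error means the expected largest error in the cumulative distribution function (CDF).

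1. **Two clocks give two coordinates.** Replace the path $[0,1]$ by the square $[0,1]^2$. The sensor starts at the origin, has isotropic step covariance, is reflected by three sides, and stops at the side $s_1=1$. From the ordered readings alone, the CDF is learned on the whole square with error $O(1/\log\min(n,N))$. Each reading is weighted by the time since departure and the time until exit (Theorem 1).
2. **General regions.** In any bounded domain of $\mathbb R^d$, if the exit point is recorded, the error on compact subsets is $O(1/\log N+1/\sqrt n)$. Isotropy is not needed (Theorem 2).
3. **Optimality.** With $J$ sensors per trial, every estimator has worst-case error at least $c/(J+\log N)$ in both settings. In the second setting the error is also at least $c/\sqrt n$ (Theorem 3). For $J\le\log N$, the second rate is thus optimal for all $n,N$, and the first is optimal for $N$ at most polynomial in $n$.

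*State of the art:* For directed motion on a path, Pai and Kumar [2019] obtain error $O(n^{-1/3})$ as $N\to\infty$, and Pai [2023] reports $O(n^{-1/2}+N^{-1/2})$. Their motion model comes from Kumar [2017]. Rastogi and Kumar [2017] study fixed bandlimited planar fields sampled on random paths. Gross [2020] reconstructs a fixed scenery on a torus from an infinite record of a known random motion. Kratz and Langford [2026] study when Brownian exit times determine the starting point. We know of no earlier minimax rate for random fields sampled by a wandering sensor.

Logarithmic stability is familiar in inverse problems and in control of the heat equation [Mandache 2001; Phung 2004]. Exponential lower bounds for statistics that are linear in the readings are known in trace reconstruction [De et al. 2017; Nazarov and Peres 2017]. Our lower bound covers all functions of the noiseless record. The proofs use Wald's martingale, Jackson kernels, and moment estimation and matching as in Tian et al. [2017]. Appendix B adapts the pursuit of Brownian motion in Lifshits and Setterqvist [2015].

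## 2 Sensing model and properties of the field

The field $X(s,t)$ is defined on a region $\mathcal P\subset\mathbb R^d$ and satisfies
$$|X(s,t)|\le b,\qquad |X(s,t)-X(s',t)|\le\alpha|s-s'|.$$
Its CDF $F_s(x)=\mathbb P(X(s,t)\le x)$ does not depend on $t$ and has density at most $\rho$, where $\rho b\ge1$. Dependence across space and time is otherwise arbitrary. These assumptions give
$$|F_s(x)-F_{s'}(x)|\le\alpha\rho|s-s'|.\tag{1}$$

The walk is $S_0=0$, $S_j=\theta_1+\dots+\theta_j$. Its steps are i.i.d. and independent of the field. Their law is unknown, subject to
$$\mathbb E\theta=0,\qquad \operatorname{Cov}\theta\succeq I/n,\qquad \mathbb E\exp(n|\theta|^2/\lambda^2)\le2,\tag{2}$$
for a fixed $\lambda\ge2\sqrt d$. We consider two experiments.

**Model S (square, readings only).** Here $\mathcal P=\mathcal K=[0,1]^2$ and $\operatorname{Cov}\theta=I/n$. Our estimator will not need to know $n$. Reflection is described by the folding map
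$$\Pi(u)=\big(\operatorname{dist}(u_1,2\mathbb Z),\operatorname{dist}(u_2,2\mathbb Z)\big).$$
The trial ends at $M=\min\{j:|S_{j,1}|\ge1\}$, where $S_{j,1}$ is the first coordinate of $S_j$. The record is the list $Y_j=X(\Pi(S_j),j)$, $0\le j<M$.

**Model G (general region, exit point recorded).** Here $\mathcal P$ is a bounded connected open set containing $0$, and $\mathcal K\subset\mathcal P$ is compact with nonempty interior. The parameter $n$ is known. The trial ends at $M=\min\{j:S_j\notin\mathcal P\}$. The record consists of $Y_j=X(S_j,j)$, $0\le j<M$, and $S_M$.

There are $N$ i.i.d. trials. In each trial, $J\ge1$ sensors follow independent walks through the same realization of the field. For $n,N\ge2$, the minimax error is
$$\mathcal R=\inf_{\hat F}\ \sup\ \mathbb E\sup_{s\in\mathcal K,\,x}|\hat F_s(x)-F_s(x)|,$$
where the outer supremum is over all admissible fields and step laws.

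Positive constants $c,C$ depend only on $d,\mathcal P,\mathcal K,b,\alpha,\rho,\lambda$. For the upper bounds we use one sensor per trial, clip estimates to $[0,1]$, and may assume that $n$ and $N$ exceed a constant. The duration $T=M/n$ then satisfies (Appendix A)
$$\mathbb Ee^{cT}\le C.\tag{3}$$

## 3 Distribution-learning algorithms

Both algorithms use three elementary facts.

**(a) Coefficients.** Suppose a polynomial of degree at most $Cm$ is bounded by $e^{Cm}$ on a subinterval of $[-1,1]$ of length at least $c$. Then the absolute values of its coefficients sum to at most $e^{C'm}$. To see this, expand it in the Chebyshev polynomials of that interval.

**(b) Jackson kernels.** For a fixed integer $p\ge1$, let
$$\mathcal J(\vartheta)=\left(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\right)^{2p},\qquad D_{\vartheta_0}(\cos\vartheta)=\mathcal J(\vartheta-\vartheta_0)+\mathcal J(\vartheta+\vartheta_0).$$
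Then $D_{\vartheta_0}$ is a polynomial of degree at most $pm$. For $\vartheta,\vartheta_0\in[0,\pi]$,
$$c\,\mathbf 1\{|\vartheta-\vartheta_0|\le1/m\}\le D_{\vartheta_0}(\cos\vartheta)\le C(1+m|\vartheta-\vartheta_0|)^{-2p}.$$

**(c) Uniformity in $x$.** Let $V(x)$ be a random nonnegative nondecreasing function on $[-b,b]$. Suppose $\mathbb EV(b)^2\le A^2$ and $\mathbb EV(x)$ is $\rho A$-Lipschitz. The average $\bar V$ of $N$ independent copies satisfies
$$\mathbb E\sup_x|\bar V(x)-\mathbb EV(x)|\le CAN^{-1/4}.$$
To see this, sum the expected errors on an even grid of about $N^{1/4}$ points and use monotonicity between them.

### 3.1 Learning on the square from two clocks

Let $\hat n$ be the average of $M$ over the first $\lfloor N/2\rfloor$ trials. Put $j_k=\lfloor\hat n/(2k)\rfloor$. For integers $k\ge1$ and $l\ge0$, let $\hat I_{k,l}(x)$ be the average over the remaining trials of
$$\mathbf 1\{M>j_k\}\exp\Big(-\frac{l^2(M-j_k)}{2\hat n}\Big)\mathbf 1\{Y_{j_k}\le x\}.\tag{4}$$
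Thus $k$ selects the elapsed time and $l$ weights the remaining time.

To see what (4) measures, let $B$ be standard planar Brownian motion from $0$, and let $\tau$ be its exit time from the strip $\Sigma=(-1,1)\times\mathbb R$. By the method of images, $B_{1/(2k)}$ has density $p_k(u_1)e^{-ku_2^2}$ on the event $\{\tau>1/(2k)\}$, where
$$p_k(y)=\frac k\pi\sum_{i\in\mathbb Z}(-1)^ie^{-k(y-2i)^2}.$$
For a motion started at $u$, the mean of $e^{-l^2\tau/2}$ is $\cosh(lu_1)/\cosh l$. By the Markov property, the Brownian counterpart of the mean of (4) is
$$I_{k,l}(x)=\int_\Sigma F_{\Pi(u)}(x)h_{k,l}(u)\,du,\qquad h_{k,l}(u)=p_k(u_1)e^{-ku_2^2}\frac{\cosh(lu_1)}{\cosh l}.$$
The next lemma combines these functions into a kernel of width $1/m$ in both coordinates, at a cost only exponential in $m$.

**Lemma 1.** *For every integer $m\ge2$ and $s\in[0,1]^2$ there are weights $w_{k,l}(s)$, with $1\le k\le2m+1$ and $0\le l\le Cm^2$, such that $\sum|w_{k,l}(s)|\le e^{Cm}$ and*
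$$\Big|\sum_{k,l}w_{k,l}(s)\int_\Sigma G(\Pi(u))h_{k,l}(u)\,du-G(s)\Big|\le\frac Cm$$
*for every 1-Lipschitz $G:[0,1]^2\to[-1,1]$.*

*Proof.* Moving $s$ by at most $1/m$, we may assume $s_1\le1-1/m$. We use (b) with $p=2$.

*The second coordinate.* For $y\ge0$, define $\vartheta(y)\in[0,\pi)$ by $\cos\vartheta(y)=2e^{-y^2}-1$. It is increasing, with derivative of order one on $[0,2]$. Hence $|\vartheta(y)-\vartheta(s_2)|\asymp\min(|y-s_2|,1)$. Put
$$Q(y)=e^{-y^2}D_{\vartheta(s_2)}(2e^{-y^2}-1)=\sum_{k=1}^{2m+1}q_ke^{-ky^2}.$$
Facts (a) and (b) give $Q\ge0$, $\sum|q_k|\le e^{Cm}$, and
$$\int_{\mathbb R}Q\ge\frac cm,\qquad \int_{\mathbb R}Q(y)\min\big(\big||y|-s_2\big|,1\big)\,dy\le\frac C{m^2}.\tag{5}$$

*The first coordinate.* Let $\kappa=\lceil1/(1-s_1)\rceil$, so that $\kappa\le m$ and $1\le\kappa(1-s_1)\le2$. Put
$$v(y)=\frac{\cosh(\kappa y)}{\cosh\kappa},\qquad v_0=v(s_1).$$
For $y\in[0,1]$, define $\varphi(y)\in[0,\pi/2]$ by $\cos\varphi(y)=1+v(0)-v(y)$. Equivalently, $\sin(\varphi/2)=\sinh(\kappa y/2)/\sqrt{\cosh\kappa}$. Differentiation gives $\varphi'(y)\asymp\kappa e^{-\kappa(1-y)/2}$, and therefore
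$$|\varphi(y)-\varphi(s_1)|\asymp\min(\kappa|y-s_1|,1).$$
For an integer constant $C_2$ chosen below, set
$$A(y)=D_{\varphi(s_1)}\big(1+v(0)-v(y)\big)\,\big(1-(v(y)-v_0)^2\big)^{C_2m}.$$
The last factor lies in $[0,1]$, and it is at least $c$ when $|y-s_1|\le c/(\kappa m)$. So $A\ge0$ and
$$\int_{-1}^1A\ge\frac c{\kappa m},\qquad\int_{-1}^1A(y)\big||y|-s_1\big|\,dy\le\frac C{(\kappa m)^2}+\frac C{m^4}.\tag{6}$$
By (5) and (6), the average of $G\circ\Pi$ against the normalized kernel $A(u_1)Q(u_2)$ is within $C/m$ of $G(s)$. The normalizing constant is at least $cm^{-3}$.

*Cancelling $p_k$.* The factor $p_k(u_1)$ couples the two coordinates. We remove it by approximating $1/p_k$ with a polynomial in $v$. The Jacobi triple product gives
$$p_k(y)=\frac k\pi e^{-ky^2}\prod_{i\ge1}(1-e^{-8ki})(1-e^{-4k(2i-1-y)})(1-e^{-4k(2i-1+y)}).$$
If $y$ is complex and $|y-s_1|\le1/(2\kappa)$, then $|\operatorname{Re}y|\le1-1/(2\kappa)$. For such $y$ the product formula yields
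$$|1/p_k(y)|\le Cm^2e^k\le e^{Cm}.$$

The image of this disc under $v$ contains a disc $|v-v_0|\le2r$, with an absolute constant $r\in(0,1/2)$. Indeed, $v_0\asymp1$ and
$$v(s_1+z/\kappa)=v_0\big(\cosh z+\tanh(\kappa s_1)\sinh z\big).$$
The maps $\cosh z+\beta\sinh z$, $\beta\in[0,1]$, form a compact family of nonconstant holomorphic functions, so they are uniformly open at $0$. Since $p_k$ is even, $1/p_k$ is a holomorphic function of $v$ on that disc.

Let $R_k(v)$ be its Taylor polynomial at $v_0$ of degree $C_1m$. Cauchy's estimates give
$$|R_k-1/p_k|\le e^{Cm}2^{-C_1m}\quad\text{for }|v-v_0|\le r,$$
and $|R_k|\le e^{C'm}$ on $[0,1]$, with $C'$ depending on $C_1$. For real $y\in[-1,1]$ we have $0\le p_k\le k$ and $A\le2$. Moreover, $A\le2(1-r^2)^{C_2m}$ where $|v-v_0|>r$. Choosing $C_1$ large and then $C_2$ large, we obtain on all of $\Sigma$
$$\Big|\sum_kq_kA(u_1)R_k(v(u_1))\,p_k(u_1)e^{-ku_2^2}-A(u_1)Q(u_2)\Big|\le e^{-m}e^{-u_2^2}.\tag{7}$$

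Each $AR_k$ is a polynomial in $v$ of degree at most $Cm$, and (a) bounds its coefficients. Each power $v(y)^i$ is a combination of the functions $\cosh(j\kappa y)/\cosh(j\kappa)$, $0\le j\le i$, with nonnegative coefficients. Evaluation at $y=1$ shows that these coefficients sum to one.

The sum in (7) is therefore a combination of the $h_{k,l}$ with $l\le Cm^2$ and total absolute weight at most $e^{Cm}$. Divide it by the normalizing constant. The error from (7) is then at most $Cm^3e^{-m}\le C/m$. $\square$

For a small constant $c_0$, take $m=\max(2,\lfloor c_0\log\min(\hat n,N)\rfloor)$ and define
$$\hat F_s(x)=\sum_{k,l}w_{k,l}(s)\hat I_{k,l}(x).\tag{8}$$

**Theorem 1.** *In Model S, the estimator (8) satisfies*
$$\mathbb E\sup_{s\in[0,1]^2,\,x}|\hat F_s(x)-F_s(x)|\le\frac C{\log\min(n,N)}.$$

*Proof.* Let $\varepsilon=\min(n,N)^{-1/8}$. Appendix A shows that $|\hat n/n-1|\le C\varepsilon$ except with probability $CN^{-3/4}$. It also shows that, conditionally on any such $\hat n$,
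$$\sup_x|\mathbb E\hat I_{k,l}(x)-I_{k,l}(x)|\le C(1+l^2)\sqrt\varepsilon.\tag{9}$$
By (c), the expected uniform sampling error of each $\hat I_{k,l}$ is at most $CN^{-1/4}$. There are $O(m^3)$ pairs $(k,l)$. Lemma 1 and (1) thus bound the conditional risk by
$$C/m+e^{Cm}\big(\sqrt\varepsilon+N^{-1/4}\big).$$
For small $c_0$, the second term is at most $C\min(n,N)^{-1/32}$. $\square$

Elapsed time alone would not suffice for such a linear estimator, even in the Brownian limit. The eigenfunction
$$G(s)=\cos(3\pi s_1/2)\cos(2\pi s_2)-\cos(5\pi s_1/2)$$
vanishes at the origin, so $\mathbb E[G(\Pi(B_t));\tau>t]=0$ for every $t$. The theorem also has no analogue in a cube. With Gaussian steps, exchanging the two transverse coordinates of the field leaves the law of the record unchanged.

### 3.2 Learning on a general region

In Model G, let
$$\mu(E)=\frac1n\,\mathbb E\sum_{j<M}\mathbf 1\{S_j\in E\}$$
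be the occupation measure, and write $\mathbb B(s,r)$ for a ball. Appendix A gives a constant $q$ such that, for $s\in\mathcal K$ and $r\ge C/\sqrt n$,
$$\mu(\mathbb B(s,2r))\le2^q\mu(\mathbb B(s,r)),\qquad c\le\mu(\mathcal P)\le C.\tag{10}$$

Choose $p$ in (b) with $2p\ge q+2$, and set $m=\lfloor c_0\min(\log N,\sqrt n)\rfloor$. Take $a$ with $\mathcal P\subset[-a,a]^d$ and put $\vartheta(y)=\arccos e^{y-a-1}$. Define the kernel
$$\Phi_s(u)=\prod_{i=1}^dD_{\vartheta(s_i)}(e^{u_i-a-1})=\sum_{\zeta\in\{0,\dots,pm\}^d}c_\zeta(s)e^{\zeta\cdot u}.$$
By (a), $\sum_\zeta|c_\zeta(s)|\le e^{Cm}$.

The value $e^{\zeta\cdot S_j}$ is not observed, so we estimate it from the exit point and the remaining time. For $g\ge0$, define the observable quantities
$$H_\zeta(g)=e^{\zeta\cdot S_M-gT},\qquad V_\zeta(x;g)=\frac1n\sum_{j<M}e^{\zeta\cdot S_M-g(M-j)/n}\,\mathbf 1\{Y_j\le x\}.$$
With bars denoting averages over trials, put
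$$\hat\gamma_\zeta=\min\{g\ge0:\bar H_\zeta(g)\le1\},\qquad\hat F_s(x)=\frac{\sum_\zeta c_\zeta(s)\bar V_\zeta(x;\hat\gamma_\zeta)}{\sum_\zeta c_\zeta(s)\bar V_\zeta(b;\hat\gamma_\zeta)}.\tag{11}$$
The estimate is set to zero if the denominator vanishes.

**Theorem 2.** *In Model G, the estimator (11) satisfies*
$$\mathbb E\sup_{s\in\mathcal K,\,x}|\hat F_s(x)-F_s(x)|\le C\Big(\frac1{\log N}+\frac1{\sqrt n}\Big).$$

*Proof. Moments.* We have $|\zeta|\le Cm\le C\sqrt n$. For large $n$, (2) gives $\mathbb E[e^{4|\zeta||\theta|};|\theta|>1]\le Ce^{-cn}$. Also,
$$e^{4\zeta\cdot S_M}\le e^{Cm}\Big(1+\sum_{j\le M}e^{4|\zeta||\theta_j|}\mathbf 1\{|\theta_j|>1\}\Big).$$
Wald's equation, (3) and Cauchy–Schwarz now give
$$\mathbb E\big[(1+T^2)^2e^{2\zeta\cdot S_M}\big]\le e^{Cm}.\tag{12}$$

Let $\gamma_\zeta=n\log\mathbb Ee^{\zeta\cdot\theta}$, which is nonnegative by Jensen's inequality. The martingale $\exp(\zeta\cdot S_j-\gamma_\zeta j/n)$, stopped at $M$, is dominated by $e^{Cm}+e^{\zeta\cdot S_M}$. By optional stopping, on $\{M>j\}$,
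$$\mathbb E\big[e^{\zeta\cdot S_M-\gamma_\zeta(M-j)/n}\mid S_0,\dots,S_j\big]=e^{\zeta\cdot S_j}.$$
Since the field is independent of the walk,
$$\mathbb EH_\zeta(\gamma_\zeta)=1,\qquad\mathbb EV_\zeta(x;\gamma_\zeta)=\int e^{\zeta\cdot u}F_u(x)\,\mu(du).\tag{13}$$

*Calibration.* Let $\mathbb P^\zeta$ be the probability measure with density $H_\zeta(\gamma_\zeta)$. Doob's inequality gives $\mathbb P(T\le t)\le Ct$. By (12) and Cauchy–Schwarz, $\mathbb P^\zeta(T\le t)\le e^{Cm}\sqrt t$. This is at most $1/2$ at $t_0=e^{-C'm}$, for a suitable $C'$. With $\varepsilon=N^{-1/4}$, it follows that
$$\mathbb EH_\zeta(\gamma_\zeta+\varepsilon)=\mathbb E^\zeta e^{-\varepsilon T}\le1-\varepsilon t_0/4.$$
Likewise, $\mathbb EH_\zeta(\gamma_\zeta-\varepsilon)\ge1+\varepsilon t_0/2$ if $\gamma_\zeta\ge\varepsilon$. If $\gamma_\zeta<\varepsilon$, then $\hat\gamma_\zeta>\gamma_\zeta-\varepsilon$ automatically. As $\bar H_\zeta$ is decreasing, Chebyshev's inequality yields
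$$\mathbb P(|\hat\gamma_\zeta-\gamma_\zeta|>\varepsilon)\le e^{Cm}N^{-1/2}.$$

*Sampling error.* For $g,g'\ge0$,
$$0\le V_\zeta(x;g)\le Te^{\zeta\cdot S_M},\qquad|V_\zeta(x;g)-V_\zeta(x;g')|\le|g-g'|\,T^2e^{\zeta\cdot S_M}.$$
Apply (c), (12), Markov's inequality and a union bound over $\zeta$. Except with probability $e^{Cm}N^{-1/8}$, every $\bar V_\zeta(x;\hat\gamma_\zeta)$ is within $N^{-1/8}$ of the integral in (13), uniformly in $x$. The numerator and denominator in (11) are then within $e^{Cm}N^{-1/8}$ of
$$\int\Phi_s(u)F_u(x)\,\mu(du)\qquad\text{and}\qquad\int\Phi_s\,d\mu.\tag{14}$$

*Bias.* The map $\vartheta$ is bi-Lipschitz on $[-a,a]$. By (b), $0\le\Phi_s(u)\le C(1+m|u-s|)^{-2p}$ on $\mathcal P$, and $\Phi_s\ge c$ on $\mathbb B(s,\delta)$ with $\delta=c/m$. For small $c_0$, (10) applies at every radius $r\ge\delta$. Hence
$$\int\Phi_s\,d\mu\ge c\,\mu(\mathbb B(s,\delta))\ge cm^{-q}.$$
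Summing over dyadic annuli gives
$$\int\Phi_s(u)|u-s|\,\mu(du)\le C\delta\,\mu(\mathbb B(s,\delta))\sum_{i\ge0}2^{i(1+q-2p)}\le C\delta\int\Phi_s\,d\mu.$$
By (1), the ratio of the integrals in (14) is within $C/m$ of $F_s(x)$. The risk is therefore at most $C/m+e^{Cm}N^{-1/8}$, and a small $c_0$ completes the proof. $\square$

## 4 Limits of distribution learning with multiple sensors

An estimator could use far more than the linear statistics above. For example, it could recognize a feature of the field and time the sensor's returns to it. The next result shows that no such method improves the worst-case rate.

**Theorem 3.** *In both models, for all $n,N\ge2$ and $J\ge1$,*
$$\mathcal R\ge\frac c{J+\log N}.$$
*This holds even if the steps are known to be $\mathcal N(0,I/n)$ and the field is constant in time within each trial. In Model G, $\mathcal R\ge c/\sqrt n$ as well.*

*Proof.* We place a pattern at a random offset and show that the law of the entire record is holomorphic in that offset.

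Fix a closed ball $\mathbb B(s_*,4r)$, with $r\le1$, that lies in the interior of $\mathcal K$ and does not contain $0$. Let $\mathbf e$ be the last coordinate vector. Let $g$ be any continuous function supported in $\mathbb B(s_*,r)$. Write $P_z$ for the law of one sensor's record in the deterministic field $g(s-z\mathbf e)$, with Gaussian steps.

*Moving the offset into the walk.* Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\mathbb B(s_*,2r)$ and $0$ outside $\mathbb B(s_*,3r)$. In Model S, extend $\chi$ from the square to the plane by reflections, evenly in the first coordinate and oddly in the second.

Let $W$ be standard Brownian motion, and let $T=M/n$ be the duration of the walk $W_{j/n}$. Appendix B constructs an adapted, continuously differentiable process $\eta_t\in[-1,1]$ with $\eta_0=0$ such that
$$\eta_t=\chi(W_t)\ \text{ whenever }\chi(W_t)\in\{-1,0,1\},\qquad\mathbb Ee^{c\mathcal E}\le C,\quad\mathcal E=\int_0^T\dot\eta_t^2\,dt.\tag{15}$$
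The process does not depend on $z$ or $g$. For complex $z$, put
$$L_z=\exp\Big(-z\int_0^T\dot\eta_t\,\mathbf e\cdot dW_t-\frac{z^2}2\mathcal E\Big).$$
Fix a sufficiently small constant $z_0\le r/2$. For real $|z|\le z_0$, (15) gives Novikov's condition. By Girsanov's theorem, $B_t=W_t+z\eta_{t\wedge T}\mathbf e$ is a standard Brownian motion under $L_z\,d\mathbb P$.

The record of $B$ in the shifted field equals the record of $W$ in the unshifted field. In Model G, this follows from three observations for $t\le T$.

- If $W_t\in\mathbb B(s_*,2r)$, then $\eta_t=1$ and $B_t-z\mathbf e=W_t$. The readings agree.
- Otherwise both readings are zero, because $|B_t-z\mathbf e-W_t|\le2|z|\le r$.
- If $B_t\ne W_t$, then both points lie in $\mathbb B(s_*,4r)$. So the exit indices and exit points agree.

In Model S, the first two observations apply to $\Pi(W_t)$ and $\Pi(B_t)$, because the sign of $\chi$ compensates for reflection. The exit indices agree because the first coordinates of $B$ and $W$ are equal.

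Thus $P_z$ is the image of $L_z\,d\mathbb P$ under a map that does not depend on $z$. For complex $|z|\le z_0$, we have
$$|L_z|=L_{2\operatorname{Re}z}^{1/2}\,e^{|z|^2\mathcal E/2}.$$
Cauchy–Schwarz and (15) give $\mathbb E|L_z|\le C_0$ for a constant $C_0\ge1$.

Now take $J$ independent copies of $W$. For any function $f$ of $J$ records with $|f|\le1$, the map $z\mapsto\int f\,dP_z^{\otimes J}$ extends to a function $\Lambda$ on $|z|<z_0$ with $|\Lambda|\le C_0^J$. It is holomorphic by Cauchy's formula and Fubini's theorem.

*Two fields.* For an integer $m\ge1$, set $\Delta=z_0/(2m)$ and choose the 1-Lipschitz pattern
$$g(s)=\min\Big\{\operatorname{dist}\big((s-s_*)\cdot\mathbf e,\,2\Delta\mathbb Z\big),\ (r-|s-s_*|)_+\Big\}.$$
Let $\alpha_0=\min(\alpha,b/2)$ and let $U$ be uniform on $[-b/2,b/2]$. Define
$$X(s,t)=U+\alpha_0\,g(s-Z\Delta\mathbf e).$$
Here $Z$ is independent of $U$ and is Binomial$(m,1/2)$, conditioned to be even for the first field and odd for the second. Both fields are admissible. At $s_*$ they equal $U$ and $U+\alpha_0\Delta$ respectively, so their CDFs are at distance $\alpha_0\Delta/b$.

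Condition on $U$. The expectations of any $|f|\le1$ under the two one-trial laws differ by
$$2^{1-m}\Big|\sum_{i=0}^m(-1)^i\binom mi\Lambda(i\Delta)\Big|\le2^{1-m}\Delta^m\sup_{[0,z_0/2]}|\Lambda^{(m)}|\le2^{1-m}\frac{m!}{m^m}C_0^J.$$
The last step is Cauchy's estimate. The total variation distance between the laws of $N$ trials is therefore at most $N2^{-m}C_0^J$. This is at most $1/2$ for $m=\lceil C(J+\log N)\rceil$. Le Cam's two-point inequality gives $\mathcal R\ge c\Delta\ge c'/(J+\log N)$.

*The step-size term.* In Model G, take $\theta$ uniform on $\{\pm n^{-1/2}\}^d$. The fields $U$ and $U+\alpha_0\min\{\operatorname{dist}(s,n^{-1/2}\mathbb Z^d),1\}$ produce identical records. Their CDFs differ by at least $c/\sqrt n$ at some point of $\mathcal K$. $\square$

Combining the three theorems, for $J=O(\log N)$ we obtain
$$\mathcal R\asymp\frac1{\log N}+\frac1{\sqrt n}\quad\text{in Model G},\qquad\mathcal R\asymp\frac1{\log N}\quad\text{in Model S when }N\le n^A.$$
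In the second statement $A$ is any fixed number, and the upper constant depends on it.

## 5 Conclusions

A location-unaware sensor does not need directed motion to learn the distribution of a Lipschitz random field. In the square of Model S, the elapsed and remaining times resolve both coordinates. In a general domain, the exit point and the remaining time resolve all coordinates on compact subsets. In both models, worst-case accuracy $\varepsilon$ with a fixed number of sensors per trial takes $\exp(\Theta(1/\varepsilon))$ trials, once the sampling rate is large enough.

Three cases remain open: the rate in a general planar domain without exit points, the rate in Model S when $N$ is superpolynomial in $n$, and the gain from many more than $\log N$ sensors per trial.

## Appendix A: Random-walk estimates

Condition (2) gives $I\preceq n\operatorname{Cov}\theta\preceq\lambda^2I$ and a uniform Lindeberg condition. By Donsker's theorem for triangular arrays, any sequence of diffusively rescaled walks with a growing number of steps has a subsequence converging to a nondegenerate Brownian motion. The limit has positive probability of staying in any open tube around a continuous path with the same starting point. Arguing by subsequences, we obtain lower bounds for such events that are uniform over step laws.

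**Proof of (3).** In $\lceil n\rceil$ steps, the first coordinate moves by more than the width of $\mathcal P$, or of the strip $\Sigma$, with probability at least $c$. Disjoint blocks of steps are independent, so $T$ has an exponential tail. For Gaussian steps this holds for every $n\ge2$.

**Proof of (10).** Let $r_0=\operatorname{dist}(\mathcal K,\partial\mathcal P)/4$. For $s\in\mathcal K$, consider a path in $\mathcal P$ that goes from $0$ to $s$ by time $1$ and stays there until time $2$. The tube bound and compactness of $\mathcal K$ give $\mu(\mathbb B(s,r_0))\ge c$. Also $\mu(\mathcal P)=\mathbb ET\le C$. This proves (10) for $r\ge r_0$.

Now let $C/\sqrt n\le r<r_0$ and $i=\lfloor nr^2\rfloor$. Apply the tube bound at scale $r$. From any point of $\mathbb B(s,2r)$, with probability at least $c$, the walk stays in $\mathbb B(s,3r)$ for $i$ steps and ends in $\mathbb B(s,r)$. Hence
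$$\mathbb P\big(S_{j+i}\in\mathbb B(s,r),\,M>j+i\big)\ge c\,\mathbb P\big(S_j\in\mathbb B(s,2r),\,M>j\big).$$
Summing over $j$ proves (10).

**Accuracy of $\hat n$.** In Model S, Wald's second identity gives $\mathbb ET=\mathbb ES_{M,1}^2$. Moreover,
$$1\le|S_{M,1}|\le1+|\theta_M|,\qquad\mathbb E|\theta_M|^4\le\mathbb EM\;\mathbb E|\theta|^4\le C/n.$$
So $\mathbb ET=1+O(n^{-1/4})$. By (3) and Chebyshev's inequality, $|\hat n/n-1|\le C\varepsilon$ except with probability $CN^{-3/4}$, where $\varepsilon=\min(n,N)^{-1/8}$.

**Proof of (9).** We use the following consequence of the strong approximation theorem of Zaitsev [1998]. Let $\xi_i$ be i.i.d. centered vectors with identity covariance and $\mathbb E\exp(|\xi_i|^2/\lambda^2)\le2$. Their first $L$ partial sums can be coupled with standard Brownian motion at integer times to within $C\log L$, except with probability $C/L$. Here $C$ depends only on $\lambda$ and the dimension.

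Take $L=\lceil n^2\rceil$ and bound the Brownian oscillation between sample times. Except with probability $C/n$,
$$\sup_{t\le n}|S_{\lfloor nt\rfloor}-B_t|\le\delta:=n^{-1/4}.$$
Let $\tau_a$ be the first time $|B_{t,1}|=a$, so that $\mathbb E\tau_a=a^2$. On the coupling event, if $\tau_2\le n$, both $T$ and $\tau$ lie in $[\tau_{1-\delta},\tau_{1+\delta}]$. This interval has expected length $4\delta$. Hence $|T-\tau|\le\varepsilon$ except with probability $C\varepsilon$.

Write $t_k=1/(2k)$, so that $j_k/n=t_k+O(\varepsilon)$. After averaging over the field, (4) is a product of three factors in $[0,1]$. We compare each with its Brownian counterpart outside the exceptional events.

- The indicators $\mathbf 1\{M>j_k\}$ and $\mathbf 1\{\tau>t_k\}$ agree unless $|\tau-t_k|\le C\varepsilon$. This has probability $O(\varepsilon)$, since $\tau$ has a bounded density.
- When both indicators equal one, the exponential factors differ by at most $Cl^2\varepsilon(1+\tau)$.
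- By (1), $F_{\Pi(S_{j_k})}(x)$ and $F_{\Pi(B_{t_k})}(x)$ differ by at most $C(\delta+|B_{j_k/n}-B_{t_k}|)$, whose mean is $O(\sqrt\varepsilon)$.

Adding these errors gives (9).

## Appendix B: Construction of the process in (15)

For $|y|<1/4$, let
$$\phi(y)=\frac1{1/16-y^2},\qquad f(y)=y\phi(y).$$
Then $\phi'=2f\phi$ and $\phi=16(1+yf)$. It follows that $\phi''=\phi(2\phi+8f^2)\le C\phi(1+f^2)$.

For a constant $\beta$, solve pathwise
$$\dot\xi_t=-\beta f(E_t),\qquad E_t=\xi_t-\chi(W_t),\qquad\xi_0=0,$$
up to the time when $|E_t|$ reaches $1/4$. Note that $E_0=0$. The first two derivatives of $\chi$ are bounded. By Itô's formula, the drift of $\phi(E_t)$ is at most
$$\phi\big(-2\beta f^2+C(1+f^2)\big)\le\phi\,(C_*-f^2)$$
for suitable constants $\beta$ and $C_*$. Therefore
$$\phi(E_t)\exp\int_0^t\big(f(E_u)^2-C_*\big)\,du$$
is a nonnegative local supermartingale.

Stopping when $|E_t|=a<1/4$ shows that this level is reached by time $t$ with probability at most $e^{C_*t}\phi(0)/\phi(a)$. This tends to zero as $a\to1/4$. So almost surely the solution exists for all time and $|E_t|<1/4$.

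Since $\phi\ge\phi(0)$, optional stopping and Fatou's lemma give
$$\mathbb E\exp\int_0^T\big(f(E_u)^2-C_*\big)\,du\le1.$$
For small $c\le1/2$, Cauchy–Schwarz, Jensen's inequality and (3) then yield
$$\mathbb E\exp\Big(c\int_0^Tf(E_u)^2\,du\Big)\le\big(\mathbb Ee^{2cC_*T}\big)^{1/2}\le C.$$

Finally, choose a smooth Lipschitz $\Psi:\mathbb R\to[-1,1]$ that equals $i$ on $[i-1/4,i+1/4]$ for $i=-1,0,1$. Put $\eta_t=\Psi(\xi_t)$. The first part of (15) follows from $|E_t|<1/4$, and the second from $|\dot\eta_t|\le C|f(E_t)|$.
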